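# The Gap of Divisible Skiving and Cutting Stock Instances with Small Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the divisible case of the one-dimensional skiving stock and cutting stock problems, in which every item length divides the object length $L$. We ask how large the gap between the integer optimum and the continuous relaxation can be if no item is longer than $L/k$. For both problems, the supremum is $1+\Theta(k^{-2})$, without any restriction on the number of items or item types. The lower bounds are explicit, have the form $1+k^{-2}-O(k^{-3})$, and contain the largest known gaps $22/21$ and $137/132$. The upper bound rests on a result of independent interest: unit fractions with denominators at least $k$ and sum at least $2-1/k$ have subsums within $O(k^{-2})$ of $1$ on both sides. The constant in the upper bound is large, so the known bound $4/3$ is improved only for large $k$.

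**Key words:** Skiving Stock Problem, Cutting Stock Problem, Gap, Divisible Case, Unit Fractions

## 1 Introduction and Preliminaries

An instance $E=(m,l,L,b)$ of the one-dimensional *skiving stock problem* (SSP) consists of item lengths $l_1,\dots,l_m$, availabilities $b_1,\dots,b_m$ and an object length $L$. The task is to form as many disjoint groups of items of total length at least $L$ as possible [Zak03]. In the *cutting stock problem* (CSP), all items have to be split into as few groups of total length at most $L$ as possible. We denote the optimal values by $z^*_S(E)$ and $z^*_C(E)$.

In the *divisible case*, $l_i\mid L$ holds for all $i$. The continuous relaxation of the standard pattern model then has the value $\lambda(E):=l^\top b/L$ for both problems, because it may use trim-free patterns with a single item type (cf. [MS15, Lemma 4]). Hence the *gaps* are
$$\Delta_S(E)=\lambda(E)-z^*_S(E),\qquad \Delta_C(E)=z^*_C(E)-\lambda(E).$$
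An instance with $\Delta_S(E)<1$ has the integer round-down property (IRDP).

Martinovic and Scheithauer [MS15] proved $\Delta_S(E)<2$ for the divisible case and constructed instances with gaps arbitrarily close to $22/21$. The largest known gap of the divisible CSP is $137/132$, see [MS15, Section 5]. Bounds for special subclasses were given in [MS18], and Martinovic [Mar22] lowered the general upper bounds from $3/2$ (SSP) and $7/5$ (CSP) to $4/3$.

The record instances of [MS15] contain the two longest possible items, $L/2$ and $L/3$. This raises the question of how much of the gap is due to long items. For an integer $k\ge2$, we call a divisible instance *$k$-small* if no item is longer than $L/k$. Let $\Delta_S(k)$ and $\Delta_C(k)$ be the suprema of the two gaps over all $k$-small instances. We prove
$$\Delta_S(k)=1+\Theta(k^{-2})\qquad\text{and}\qquad\Delta_C(k)=1+\Theta(k^{-2}).$$
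To our knowledge, the dependence on $k$ has not been determined before. Note that filling the objects one after another can waste almost $L/k$ on each of them, and that their number is unbounded.

The closest related work concerns subsums of unit fractions. Improving a bound of Erdős and Graham [EG80], Korsky [Kor26] showed that unit fractions of sum greater than $K$, for large $K$, have a subsum in $[1-\exp(-c\sqrt{K\log K}),1]$. This reaches the precision $k^{-2}$ only when $K$ is of order $(\log k)^2/\log\log k$. We need that precision on both sides of $1$, and already for sums close to $2$.

Section 2 introduces a reduction. Sections 3 and 4 treat instances whose total length is spread over many and over few item types, respectively. Section 5 derives the upper bound, and Section 6 presents the instances for the lower bound.

From now on, we scale to $L=1$ and regard a divisible instance as a finite multiset of unit fractions. An item $1/n$ has *type* $n$. If it occurs $b_n$ times, then $\mu_n:=b_n/n$ is the *weight* of this type, so that $\lambda(E)=\sum_n\mu_n$. The set of total lengths of submultisets of $E$, the *subsums*, is denoted by $\Sigma(E)$.

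Let $\lambda(E)\ge1$. If $1\in\Sigma(E)$, we put $h(E):=0$. Otherwise, the *hole* of $E$ is the open interval between the largest subsum below $1$ and the smallest subsum above $1$, and $h(E)$ is its length. In that case, all weights are smaller than $1$. Throughout, $\sigma:=10^{-3}$.

## 2 Reduced instances

We start with a greedy argument.

**Lemma 1.** *Let $E$ be $k$-small, and let $Y\subseteq E$ satisfy $\lambda(Y)\ge1/k$ and consist of items of length at most $\gamma$. Then, for every $t\in[0,\lambda(E)]$, there is $s\in\Sigma(E)$ with $s\le t<s+\gamma$.*

*Proof.* Add items of $E\setminus Y$ until they are exhausted or the next one would take the sum above $t$. In both cases, the remaining deficit is at most $\lambda(Y)$. Now continue in the same way with $Y$. ∎

Merging items is a standard device for unit fractions, cf. [Mar22] and [Kor26, Section 2]. The following variant only creates items of types that are already present.

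**Definition 1.** Let $p$ be a type of $E$. A nonempty $X\subseteq E$ is a *bundle for $p$* if it consists of items of types $n\ne p$ with $\mu_n\le\mu_p$, and if $\lambda(X)$ is a multiple of $1/p$ with $\lambda(X)\le\mu_p$. An instance without bundles is *reduced*.

**Lemma 2.** *For every $k$-small $E$, there is a reduced $k$-small $E'$ with $\lambda(E')=\lambda(E)$ and $\Sigma(E')\subseteq\Sigma(E)$. In particular, $h(E)\le h(E')$ if $\lambda(E)\ge1$.*

*Proof.* Replace a bundle $X$ for $p$ by $j=p\lambda(X)\le b_p$ items of type $p$. If a subsum of the new instance uses more than $b_p$ items of type $p$, then $j$ of them can be exchanged for $X$. Thus no new subsums arise.

Weight is only moved to a type that is at least as heavy, so $\sum_n\mu_n^2$ increases strictly. There are finitely many instances with given types and total length. Hence the process terminates. ∎

**Lemma 3.** *Let $E$ be reduced and $k$-small.*

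*i) Distinct types $p,q$ satisfy $\gcd(p,q)<1/\min\{\mu_p,\mu_q\}$.*

*ii) Let $p$ be a heaviest type dividing $N\in\mathbb N$. If $\mu_p\ge N/k^2$, then the other types dividing $N$ have total weight less than $N/k^2$.*

*Proof.* i) Let $\mu_q\le\mu_p$ and $g=\gcd(p,q)$. If $1/g\le\mu_q$, then $q/g$ items of type $q$ form a bundle for $p$.

ii) Put $d=N/p\le N/k$. Suppose that there are $d$ items whose types $n\neq p$ divide $N$. Among the $d$ corresponding integers $N/n$, some nonempty selection has a sum divisible by $d$. The total length of the selected items is then a multiple of $1/p$, and it is at most $d/k\le N/k^2\le\mu_p$. So they form a bundle, which is impossible. Hence there are fewer than $d$ such items, and their total length is less than $N/k^2$. ∎

## 3 Instances with many relevant item types

In this section, we use a random subsum and bound its Fourier transform by counting divisors of integers near the frequency. This idea is taken from Korsky [Kor26] and Croot [Cro03]. We add a mean square estimate, based on Lemma 3, which allows the number of types to stay bounded as $k$ grows.

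**Proposition 4.** *There are absolute constants $m_0,k_0\in\mathbb N$ with the following property. Let $k\ge k_0$, and let $E$ be reduced and $k$-small with $\lambda(E)\ge3/2$. If the items outside the $m_0$ heaviest types have total length at least $\sigma$, then $h(E)\le k^{-4}$.*

*Proof.* We first choose $m_0$ and then $k_0$ sufficiently large. Put $\delta=k^{-4}$ and assume $h(E)>\delta$. Then the hole contains an interval $[t-\delta/2,t+\delta/2]$ that contains $1$.

**Step 1: Choice of the types.** The types $n>k^4$ have total weight less than $1/k$, since otherwise Lemma 1 yields a subsum in this interval. Sort the remaining types by decreasing weight. Those after the first $m_0$ have total weight at least $\sigma/2$, whereas $\sum_{m>m_0}m^{-1.1}<\sigma/2$. Hence there is an $m$ with $m_0<m\le k^4$ such that $m$ types have weight at least $\nu:=m^{-1.1}$.

At least half of these types satisfy $n\ge m/2$. Among them, choose disjoint sets $A,A'$ of $\lfloor m/20\rfloor$ types each. For $n\in A$, put $c_n=\lceil\nu n\rceil\le b_n$. Then
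$$\nu\le c_n/n\le3/m .$$
Let $R$ consist of $c_n$ items of each type $n\in A$, so that $\lambda(R)\le3/20$.

The items with types in $A'$ have length at most $2/m$. Their total length is at least $m^{-0.1}/40\ge1/k$. Thus Lemma 1, applied to $E\setminus R$, gives $s\in\Sigma(E\setminus R)$ such that $\varepsilon:=s+\lambda(R)/2-t$ satisfies $|\varepsilon|\le2/m$.

**Step 2: A Fourier identity.** Let $U_n$ $(n\in A)$ be independent and uniform on $\{0,\dots,c_n\}$. Then $s+\sum_nU_n/n$ is always a subsum, so
$$Z:=\varepsilon+\sum_{n\in A}\frac{U_n-c_n/2}{n}$$
always satisfies $|Z|>\delta/2$. Define
$$\varphi_n(\theta)=\mathbb E\cos\frac{2\pi\theta(U_n-c_n/2)}{n},\qquad \Phi=\prod_{n\in A}\varphi_n,\qquad G(\theta)=\Big(\frac{\sin(\pi\delta\theta/2)}{\pi\delta\theta/2}\Big)^2 .$$
By symmetry, $\mathbb E\,e^{2\pi i\theta Z}=e^{2\pi i\theta\varepsilon}\Phi(\theta)$. The function $\max\{0,1-2|x|/\delta\}$ vanishes at $Z$ and has the Fourier transform $\delta G/2$. Therefore,
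$$\int_{\mathbb R}G(\theta)\cos(2\pi\theta\varepsilon)\,\Phi(\theta)\,d\theta=0. \tag{1}$$

For $|\theta|\le m/10$, all arguments of the cosines lie in $[-0.4\pi,0.4\pi]$, so the integrand is nonnegative. For $|\theta|\le1$, it is at least $1/2$, because $|Z-\varepsilon|\le3/40$. Hence the range $|\theta|\le m/10$ contributes at least $1$.

Put $T=k^9$. The range $|\theta|>T$ contributes at most $8/(\pi^2\delta^2T)<1/k$ in absolute value. To contradict (1), it remains to show
$$\int_{m/10<|\theta|\le T}|\Phi(\theta)|\,d\theta\le\frac14. \tag{2}$$

**Step 3: A pointwise bound.** For $c\in\mathbb N$ and $0<x\le1/2$, we have
$$\frac{|\sin(\pi(c+1)x)|}{(c+1)\sin(\pi x)}\le\exp\big(-\tfrac12\min\{1,cx\}^2\big).$$
Indeed, if $(c+1)x\ge1$, the left side is at most $1/2$. Otherwise, the product formula for the sine bounds it by $(1-(c+1)^2x^2)/(1-x^2)\le1-c^2x^2$. Consequently,
$$|\varphi_n(\theta)|\le\exp\big(-\tfrac12\min\{1,\nu\operatorname{dist}(\theta,n\mathbb Z)\}^2\big). \tag{3}$$

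We claim that every integer in $[1,2T]$ has at most $m^{0.05}$ divisors in $A$. If $m\ge k^{0.01}$, this follows from the classical bound $O_\epsilon(N^\epsilon)$ for the number of divisors of $N$. If $m<k^{0.01}$, Lemma 3 i) shows that distinct members of $A$ have a gcd below $m^{1.1}<k^{0.011}$. Any ten of them therefore satisfy
$$\operatorname{lcm}(n_1,\dots,n_{10})\ge\frac{\prod_in_i}{\prod_{i<j}\gcd(n_i,n_j)}\ge k^{9.5}>2T. \tag{4}$$
So there are at most $9\le m^{0.05}$ such divisors.

Now let $m/10<|\theta|\le T$. At most $3m^{0.9}$ integers lie within distance $m^{0.9}$ of $\theta$. They are nonzero and have absolute value at most $2T$. Hence all but at most $3m^{0.95}$ members of $A$ satisfy $\operatorname{dist}(\theta,n\mathbb Z)>m^{0.9}$. By (3), every $A_0\subseteq A$ with $|A_0|\le20$ satisfies
$$\prod_{n\in A\setminus A_0}|\varphi_n(\theta)|\le\exp(-m^{0.6}/50). \tag{5}$$

**Step 4: Proof of (2).**

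i) **Case 1:** $m\ge k^{0.01}$. By (5), the integral is at most $2k^9\exp(-k^{0.006}/50)\le1/4$.

ii) **Case 2:** $m<k^{0.01}$. The function $\varphi_n^2$ has period $n$. Since $c_n<n$, Parseval's identity gives
$$\sum_{j=0}^{n-1}\varphi_n(\theta+j)^2=\frac{n}{c_n+1}\le\frac1\nu .$$
Let $B\subseteq A$ have ten elements. By (4), the map $j\mapsto(j\bmod n)_{n\in B}$ is injective on $\{-T,\dots,T-1\}$. Therefore,
$$\int_{-T}^{T}\prod_{n\in B}\varphi_n(\theta)^2\,d\theta\le\int_0^1\prod_{n\in B}\sum_{j=0}^{n-1}\varphi_n(\theta+j)^2\,d\theta\le m^{11}.$$
Take two disjoint such sets and let $A_0$ be their union. The Cauchy–Schwarz inequality and (5) bound the integral in (2) by $m^{11}\exp(-m^{0.6}/50)\le1/4$. ∎

**Corollary 5.** *If $k\ge k_0$ and $E$ is $k$-small with $\lambda(E)\ge m_0+1$, then $h(E)\le k^{-4}$.*

*Proof.* By Lemma 2, we may assume that $E$ is reduced. If $1\notin\Sigma(E)$, all weights are below $1$, so Proposition 4 applies. ∎

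## 4 Instances with few relevant item types

We first show that a large hole forces two types to have weight close to $1$. For this, we use a transference theorem of Håstad [Hås88].

**Theorem 6 (Håstad).** *Let $\Lambda$ be a lattice of full rank in an $m$-dimensional Euclidean space, and let $y$ be a point of this space. Then there is a nonzero linear form $N$, integral on $\Lambda$, such that*
$$\frac{\operatorname{dist}(N(y),\mathbb Z)}{\|N\|_*}\ge\frac{\operatorname{dist}(y,\Lambda)}{6m^2+1},$$
*where $\|\cdot\|_*$ is the dual norm.*

**Proposition 7.** *There are absolute constants $C_1,k_1$ with the following property. Let $k\ge k_1$, and let $E$ be reduced and $k$-small. Suppose that some set of at most $m_0$ types has total weight at least $2-2\sigma$, and that $h(E)>C_1/k^2$. Then two types of $E$ have weight at least $0.9$.*

*Proof.* Put $\mu=\sigma/m_0$, $\eta=2\sigma\mu/m_0$ and $H=4m_0^2$. We choose $C_1$ large in terms of these constants, and then $k_1$ large. Let $\delta=C_1/k^2$, so that $\delta\le\eta$. Let $I$ be a closed interval of length $\delta$ that contains $1$ and lies in the hole.

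From the given set, discard the types of weight less than $\mu$. This leaves types $n_1,\dots,n_m$ with $2\le m\le m_0$. Their weights, written $\mu_1,\dots,\mu_m$ in this proof, lie in $[\mu,1)$ and have a sum $S\in[2-3\sigma,m_0]$. The normalized weights $\rho_i=2\mu_i/S$ satisfy
$$\textstyle\sum_i\rho_i=2,\qquad \mu_i\ge(1-1.5\sigma)\rho_i,\qquad\sigma\rho_i\ge\eta .$$
Define
$$Q=\{z\in\mathbb R^m\mid 0\le z\le\rho,\ \textstyle\sum_iz_i=1\},\qquad Q'=(1-8\sigma)Q+4\sigma\rho .$$
Every $z\in Q'$ has coordinate sum $1$ and satisfies $2\eta\le z_i\le\mu_i-2\eta$. Let $I'$ arise from $I$ by removing a piece of length $\sigma\delta$ at each end. For $t\in I'$ and $z\in Q'$, the point $y=tz$ satisfies $\eta\le y_i\le\mu_i-\eta$ and $\sum_iy_i=t$.

**Step 1: A single obstruction.** Consider the lattice $\Lambda=\prod_i\frac1{n_i}\mathbb Z$ with the Euclidean norm
$$\|x\|^2=\eta^{-2}\sum_ix_i^2+(\sigma\delta)^{-2}\Big(\sum_ix_i\Big)^2 .$$
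A lattice point within distance $1$ of $y=tz$ would give a subsum in $I$. Hence $\operatorname{dist}(y,\Lambda)>1$.

The linear forms that are integral on $\Lambda$ are the vectors $N\in\prod_in_i\mathbb Z$. Call such a vector *short* if $0<\|N\|_*\le H$. By Theorem 6, each of our points $y$ admits a short $N$ with $N^\top y\notin\mathbb Z$.

Evaluating a short $N$ at the unit vectors and their differences gives
$$|N_i|\le\frac{2Hk^2}{\sigma C_1},\qquad|N_i-N_j|\le\frac{2H}\eta. \tag{6}$$
So any two short vectors $N,N'$ satisfy, for large $C_1$,
$$|N_iN_j'-N_jN_i'|=|N_i(N'_j-N'_i)-N'_i(N_j-N_i)|\le\frac{8H^2k^2}{\eta\sigma C_1}<k^2 .$$
The left side is a multiple of $n_in_j\ge k^2$, so it vanishes. Thus all short vectors are integer multiples of one short vector $N$, and
$$t\,N^\top z\notin\mathbb Z\qquad\text{for all }t\in I',\ z\in Q'. \tag{7}$$
Some $|N_i|$ is at least $k$. By (6), we may therefore assume that all $N_i$ are positive. For large $C_1$, we also have $N_i/k^2\le\mu$.

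**Step 2: The range of $N$.** Let $v$ be a median of the integers $N_i$ with respect to the weights $\rho_i$. This means that the indices with $N_i<v$ have $\rho$-weight at most $1$, and so do those with $N_i>v$. Put
$$D_\pm=\sum_i\rho_i\max\{0,\pm(N_i-v)\},\qquad D=D_++D_- .$$
On $Q$, the form $N^\top z$ has the range $[v-D_-,v+D_+]$, with midpoint $N^\top\rho/2$. On $Q'$, its range is therefore $[v-D_-+4\sigma D,\ v+D_+-4\sigma D]$.

Letting $t$ vary in (7) shows $N^\top z<2/\delta$ on $Q'$. Choose $t_0\in I'$ with $|t_0-1|\le\sigma\delta$. Multiplication by $t_0$ moves each endpoint of the last range by less than $2\sigma$. By (7), the resulting interval contains no integer. This first gives $D<1.1$, and then
$$[v-D_-+7\sigma,\ v+D_+-7\sigma]\cap\mathbb Z=\emptyset. \tag{8}$$

**Step 3: Two heavy types.** For $u\in\mathbb N$, let $\rho(u)=\sum_{i:N_i=u}\rho_i$. If $\rho(u)>0$, let $W(u)$ be the largest weight of a type dividing $u$. Then $u/k^2\le\mu\le W(u)<1$, and Lemma 3 ii) yields
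$$(1-1.5\sigma)\rho(u)\le W(u)+\sigma. \tag{9}$$
In particular, $\rho(u)\le1+3\sigma$ for all $u$.

Applying (8) to $v$ shows $D_-<7\sigma$ or $D_+<7\sigma$. We treat the first case; the second is symmetric, with $v-1$ in place of $v+1$. Applying (8) to $v+1$ gives $D_+<1+7\sigma$. Hence
$$\rho(v)\ge2-D>1-14\sigma .$$
The indices with $N_i>v$ have $\rho$-weight $\rho_>\ge2-\rho(v)-D_-\ge1-10\sigma$. Since $D_+\ge2\rho_>-\rho(v+1)$, we obtain
$$\rho(v+1)\ge1-27\sigma .$$
By (9), both $W(v)$ and $W(v+1)$ exceed $0.9$. They belong to different types, because $v$ and $v+1$ are coprime. ∎

In the remaining situation, the two heavy types alone can leave a hole of order $1/k$ (see Remark 10). We show that any unit fractions which supply the missing length must close most of this hole.

**Proposition 8.** *Let $k\ge40$, and let $E$ be reduced and $k$-small with $\lambda(E)\ge2-1/k$. If two types have weight at least $0.9$, then $h(E)\le40/k^2$.*

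*Proof.* Assume $h(E)>\delta:=40/k^2$. Let $p,q$ be the two heaviest types. They are coprime by Lemma 3 i).

By the Chinese remainder theorem, there is $N\in[0,pq-1]$ with $p\mid N$ and $q\mid N+1$. The number $pq-1-N$ has the same property with $p$ and $q$ interchanged, so we may assume $N<pq/2$. Also $N\neq0$, and hence $N\ge k$.

Write $\mu_p=1-\alpha$ and $\mu_q=1-\beta$, where $0<\alpha,\beta\le0.1$. Put $\nu=N/(pq)$ and $\omega=N/k^2$. Then
$$\nu\le\min\{\omega,1/2\},\qquad\delta\le1/k\le\omega .$$

Let $t$ be a multiple of $1/(pq)$, and let $y$ be the fractional part of $-Nt$. Then $y$ is a multiple of $1/q$. Moreover, $t-y\in(N+1)t+\mathbb Z$ is a multiple of $1/p$. Thus $t$ is a subsum of the items of types $p$ and $q$ whenever
$$\max\{0,t-1+\alpha\}\le y\le\min\{1-\beta,t\}. \tag{10}$$

**Step 1: A lower bound for $\alpha+\beta$.** The hole contains $[1,1+\delta/2]$ or $[1-\delta/2,1]$. Put $J=\lfloor pq\delta/2\rfloor$. For one fixed choice of sign, (10) must fail for all $t=1\pm j/(pq)$ with $0\le j\le J$. Hence the fractional parts of $\mp j\nu$ avoid $[\alpha+\delta,1-\beta-\delta]$.

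This interval is longer than $1/2\ge\nu$, so the sequence cannot jump over it. Therefore $J\nu<\max\{\alpha,\beta\}+\delta$. Since $J\nu\ge N\delta/2-\nu\ge19\omega$, we obtain
$$\alpha+\beta\ge\max\{\alpha,\beta\}>18\omega. \tag{11}$$
In particular, $\omega<0.01$.

**Step 2: Residues of the other items.** Let $F$ consist of all items of types other than $p$ and $q$. For $X\subseteq F$, let $e(X)\in(-1/2,1/2]$ be the residue of $N\lambda(X)$ modulo $1$.

Suppose $s=\lambda(X)\le0.2$. The hole contains a closed interval of length $1/(pq)$ that contains $1$. So there is $w$ with $|w|\le1/(pq)$ such that $1+w$ lies in the hole and $t=1-s+w$ is a multiple of $1/(pq)$.

As $s+t$ is not a subsum, (10) fails for this $t$. That is, the fractional part $y$ of $Ns-Nw$ satisfies $y<\alpha-s+w$ or $y>1-\max\{\beta,s-w\}$. Since $|w|\le|Nw|\le\omega$, it follows that
$$-\max\{\beta,s\}-2\omega\le e(X)\le\max\{\alpha-s,0\}+2\omega. \tag{12}$$
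In particular, $|e(X)|<1/4$. By induction on $|X|$, the residue $e(X)$ is therefore the sum of the residues of the items of $X$, whenever $\lambda(X)\le0.2$.

**Step 3: An upper bound for $\lambda(F)$.** An item of type $n$ has the residue $j_n/n$, where $j_n$ is an integer with $j_n\equiv N\pmod n$. We divide $F$ into four classes.

i) **$j_n\ge1$.** A collection $X$ of such items with total length $s\le0.2$ has $e(X)\ge s$. So (12) gives $s\le\alpha/2+2\omega\le0.07$. Adding the items one at a time, each of length at most $1/40$, we see that the whole class obeys this bound.

ii) **$j_n\le-2$.** Here $e(X)\le-2s$. In the same way, (12) bounds the total length of the class by $\beta/2+2\omega$.

iii) **$j_n=0$.** Then $n\mid N$. As $p$ is a heaviest type dividing $N$, Lemma 3 ii) bounds the total length by $\omega$.

iv) **$j_n=-1$.** Then $n\mid N+1$. Lemma 3 ii), applied to $q$, gives the bound $2\omega$.

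Altogether, $\lambda(F)\le(\alpha+\beta)/2+7\omega$. On the other hand, $\lambda(E)\ge2-1/k$ implies $\lambda(F)\ge\alpha+\beta-\omega$. Hence $\alpha+\beta\le16\omega$, which contradicts (11). ∎

## 5 An upper bound for the gap

The previous two sections combine to the following statement on subsums.

**Theorem 9.** *There is an absolute constant $C_0$ such that, for all $k\ge2$, every $k$-small instance $E$ with $\lambda(E)\ge2-1/k$ satisfies $h(E)\le C_0/k^2$.*

*Proof.* Consecutive subsums differ by at most $1/k$, so we may assume that $k$ is large. By Lemma 2, we may also assume that $E$ is reduced.

If the items outside the $m_0$ heaviest types have total length at least $\sigma$, apply Proposition 4. Otherwise, these types have total weight at least $2-2\sigma$. Then Propositions 7 and 8 give $h(E)\le\max\{C_1,40\}/k^2$. ∎

**Remark 10.** The assumption on $\lambda(E)$ is essentially necessary. For $1\le j\le k/2$, take $k-j$ items of type $k$ and $k+1-j$ items of type $k+1$. Their total length exceeds $2-2j/k$. Subsums of at most $k$ items are at most $1-j/(k^2+k)$, and all other subsums are at least $1+j/(k^2+k)$. So Theorem 9 becomes false if $2-1/k$ is replaced by $2-g(k)/k$ with $g(k)\to\infty$.

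We can now prove the main result.

**Theorem 11.** *There is an absolute constant $C$ such that, for all $k\ge2$, every $k$-small instance $E$ satisfies*
$$z_S^*(E)\ge\big\lfloor\lambda(E)-C/k^2\big\rfloor\qquad\text{and}\qquad z_C^*(E)\le\big\lceil\lambda(E)+C/k^2\big\rceil .$$
*In particular, both gaps are smaller than $1+C/k^2$.*

*Proof.* Both gaps are known to be smaller than $2$ [MS15, Mar22]. By enlarging $C$, we may therefore assume that $k$ is large, and in particular that $k\ge\max\{k_0,m_0+1\}$. For integers $K\ge2$, define
$$f(K)=\begin{cases}C_0/k^2&\text{for }K\le m_0+1,\\ k^{-4}&\text{for }m_0+2\le K\le2k,\\ \lfloor K/2\rfloor^{-4}&\text{for }K>2k.\end{cases}$$
We claim that every $k$-small $E$ satisfies
$$\lambda(E)\ge K-1/k\quad\Longrightarrow\quad h(E)\le f(K). \tag{13}$$

The first two cases are Theorem 9 and Corollary 5. In the third case, put $j=\lfloor K/2\rfloor\ge k$. If $1\notin\Sigma(E)$, the types below $j$ have total weight at most $j-1$. The other items form a $j$-small instance of total length at least $j\ge m_0+1$. Corollary 5, with $j$ in place of $k$, now gives (13).

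Let $F_K=\sum_{j=2}^Kf(j)$, with $F_1=0$. For a suitable constant $C$ and large $k$, all $K$ satisfy
$$F_K\le\frac{m_0C_0}{k^2}+\frac4{k^3}\le\frac C{k^2}<\frac1k .$$
It suffices to prove the following two statements. Both are obvious for $K=1$, and we use induction on $K$.

i) *If $\lambda(E)\ge K+F_K$, then $z_S^*(E)\ge K$.* By (13), some group of items has its total length in $[1,1+f(K)]$. The other items have total length at least $K-1+F_{K-1}$, so they yield $K-1$ further objects.

ii) *If $\lambda(E)\le K-F_K$, then $z_C^*(E)\le K$.* After adding sufficiently short unit fractions, we may assume $K-1/k\le\lambda(E)\le K-F_K$. By (13), some group has its total length in $[1-f(K),1]$. The other items have total length at most $K-1-F_{K-1}$, so they fit into $K-1$ objects. ∎

Thus a $k$-small skiving instance has the IRDP whenever the fractional part of $\lambda(E)$ is at least $C/k^2$.

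## 6 Non-IRDP instances with arbitrarily small items

It remains to show that the order $k^{-2}$ is attained. For $k=2$, the skiving instance below is the one from [MS15, Section 5], and the addition of very short items is the device of [MS15, Theorem 16]. For $k=2$ and $k=3$, the cutting instances are the known examples with gaps $31/30$ and $137/132$. Parametrized families of cutting instances with gap at least one have a long history, see [RST02], and we claim no novelty for the family in part ii) of the proof.

**Theorem 12.** *For every $k\ge2$,*
$$\Delta_S(k)\ge1+\frac{k-1}{(k+1)(k^2+k+1)},\qquad\Delta_C(k)\ge1+\frac{k^2-k-1}{k(k+1)(k^2+k-1)} .$$

*Proof.* Put $P=k(k+1)$. Let $B$ consist of $k-1$ items of type $k$ and $k$ items of type $k+1$. Then $\lambda(B)=2-(2k+1)/P$, and all subsums of $B$ are multiples of $1/P$. None of them equals $1$, since $k$ and $k+1$ are coprime.

i) **Skiving.** Add $2k+2$ items of type $P+1$, and further unit fractions of total length $\xi<1/(P(P+1))$. We assign *nominal lengths*: items of $B$ keep their length, items of type $P+1$ get $1/P$, and the further items get $0$. The nominal total is $2+1/P$.

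A group of nominal length at most $1-1/P$ has true length less than $1$. A group of nominal length exactly $1$ contains an item of type $P+1$. Its true length is therefore at most $1-1/(P(P+1))+\xi<1$.

Hence every object needs nominal length at least $1+1/P$, and $z_S^*\le1$. The true total length is
$$2+\frac{k^2-k-1}{P(P+1)}+\xi .$$
Letting $\xi$ tend to $1/(P(P+1))$ gives the first bound.

ii) **Cutting.** Add to $B$ exactly $2k$ items of type $P-1$, each with nominal length $1/P$. The nominal total is $2-1/P$.

A group of nominal length at least $1$ has true length greater than $1$, because $1\notin\Sigma(B)$. So every object holds nominal length at most $1-1/P$, and $z_C^*\ge3$. The true total length is
$$2-\frac{k^2-k-1}{P(P-1)},$$
which gives the second bound. ∎

The first bound equals $22/21$ for $k=2$, and the second equals $137/132$ for $k=3$. Together with Theorem 11, we obtain the answer to our question.

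**Corollary 13.** *For $\Delta\in\{\Delta_S,\Delta_C\}$ and $k\to\infty$,*
$$1+\frac1{k^2}-O\Big(\frac1{k^3}\Big)\le\Delta(k)\le1+\frac C{k^2}.$$

## 7 Conclusion and outlook

We have determined the order of the maximum gap of divisible skiving and cutting stock instances as a function of the longest item. Small items do not restore integer rounding. However, the excess of the gap over $1$ decays exactly like the square of the largest relative item length. The proof also locates the source of this excess. Up to a total of $O(k^{-3})$, all waste in our construction arises in the last boundedly many objects.

Our constant $C$ is effective but very large, mainly because of $m_0$. In particular, Theorem 11 does not decide whether $22/21$ and $137/132$ are the global suprema. It also remains open whether $k^2(\Delta_S(k)-1)$ and $k^2(\Delta_C(k)-1)$ tend to $1$, that is, whether the instances of Section 6 are asymptotically extremal.
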